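# A Nyquist Barrier for Least-Squares Template Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A template machine fits the last $r$ samples of a signal with a library of stored trajectories and extends the fit into the future. Existing guarantees require $r$ to be at least the order $n$ of the library. We show that, for signals outside the library, the window can also be too long. We consider scalar outputs, rich noise-free libraries, unweighted least squares and a fixed prediction horizon. If an arc of frequencies covers a fraction $\kappa$ of the unit circle and $n\le\kappa r$, then the machine is no better in the worst case than predicting zero, wherever its modes are placed. For any compact target spectrum in the closed unit disk that omits part of the circle, the smallest order attaining a fixed error $\varepsilon\in(0,1)$ is $(\kappa+o(1))r$, where $\kappa$ is the fraction of the circle in the spectrum. For a low-pass band, the smallest order is
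$$\kappa r+\frac{\log^2 r}{4\pi^2}+O(\log r\,\log\log r),$$
and we construct libraries that attain it. The second term does not depend on $\varepsilon$, and it is of larger order than the Slepian–Landau–Widom correction.

## I. Introduction

**Predicting outside the library.** De Persis and Tesi [1] introduced machines that complete a trajectory by combining stored templates, building on the behavioral approach to data-driven simulation [2], [3]. For scalar diagonalizable systems, these machines are exact when the library contains the visible modes of the target. No finite library can do this for a continuum of modes. For that case, [1] bounds the error of a given library. It leaves open how many templates a prescribed accuracy requires and where they should be placed [1, Sec. IX].

**The length of the past window.** The least-squares results of [1] constrain the window only from below: its length $r$ must reach the observability index. Long windows are attractive, since the noise gain of the predictor does not increase with $r$. We ask what they cost in templates. The answer is governed by the persistent oscillations in the target family.

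**From degrees of freedom to prediction.** The closest earlier results concern the representation of band-limited signals. Consider unit-energy sequences whose band covers a fraction $\kappa$ of the circle. Approximating $r$ consecutive samples to a fixed accuracy takes a subspace of dimension $\kappa r+O(\log r)$. This goes back to Slepian [4] and to Landau and Widom [5]; nonasymptotic and multiband forms are given in [6], [7]. Geronimo and Liechty [8] analyze least-squares fits with equispaced frequencies, measuring the error inside the observed interval. A template machine must use the behavior of a linear system as its subspace, may place the modes anywhere, and is judged on samples it has not seen. We find that it shares the leading term $\kappa r$ but has a different second term.

Several of our tools are borrowed. The link between minimum-norm predictors and orthogonal polynomials is due to Kumaresan [9]. Our factorization resembles the scattering data of orthogonal polynomials on the circle [10]. Section V adapts the exponential representation used for reflectionless operators [11], and modes are placed by a standard discretization of potentials [12].

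**Main contributions.** All results concern the least-squares predictor of [1, Sec. VI], with scalar outputs, rich noise-free libraries and a fixed horizon.

**(i) An upper limit on the window.** Section III shows that a library of order $n$ can beat the zero predictor on an arc of relative length $\kappa$ only if $r<n/\kappa$ (Theorem 1). Repeated, unstable and interconnection-generated modes are all allowed.

**(ii) The number of templates per sample.** Section IV determines the minimal order up to $o(r)$ for every compact target spectrum in the closed unit disk that omits part of the circle (Theorem 2).

**(iii) A second-order law.** Sections V and VI prove matching lower and upper bounds for a low-pass band (Theorem 3). They exhibit the term $\log^2r/(4\pi^2)$ and give the leading dependence on $\varepsilon$ when $\log(1/\varepsilon)=r^{o(1)}$. This is our main result.

## II. Library design problem

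### A. Framework and problem definition

A *library* is a matrix $H_Y=\mathcal O_T(\mathcal A,\mathcal C)\mathcal X$. Here $(\mathcal A,\mathcal C)$ is a real pair with scalar output, $\mathcal O_T$ is its observability matrix with $T$ rows, and $\mathcal X$ has full row rank. The rank condition is data richness. Under it, both the aggregate and the interconnected libraries of [1] have this form.

Let $q$ be the characteristic polynomial of the observable part of $(\mathcal A,\mathcal C)$. Its degree $n$ is the *order* of the library, and its zeros $\lambda_1,\dots,\lambda_n$ are the *modes*. The image of $H_Y$ consists of all real solutions of the recursion defined by $q$. Thus the library has at least $n$ templates, and $n$ suffice.

We assume $1\le n\le r<T$, which is the window condition of [1], and fix the horizon $h=T-r$. Split $H_Y$ into its first $r$ rows $H_p$ and its last $h$ rows $H_f$. The least-squares machine returns
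$$\widehat Y_{\rm fut}=H_fH_p^\dagger\,Y_{\rm past}.\tag{1}$$

Let $K\subset\mathbb C$ be nonempty, compact and invariant under conjugation. The targets are the real sequences $y_t=\sum_i c_i\mu_i^t$ with $\mu_i\in K$ and $\sum_i|c_i|\le1$. Let $E(K)$ be the supremum of $\|\widehat Y_{\rm fut}-Y_{\rm fut}\|_\infty$ over these targets. If $K$ lies in the closed unit disk, predicting zero has error at most one.

**Problem 1.** For $\varepsilon\in(0,1)$, find the smallest order $n_\star(K,r,\varepsilon)$ of a library with $E(K)\le\varepsilon$, and locate the modes of such a library.

### B. Basic notions and working assumptions

*1) Notation.* We write $\mathbb D$ for the open unit disk, $\mathbb T$ for the circle, $\sigma$ for normalized arc length, and $\|\cdot\|$ for the norm of $L^2(\sigma)$. For $\xi\in\mathbb D$, let $\nu_\xi$ be the Poisson measure on $\mathbb T$. We put $\nu_\xi=\nu_{1/\bar\xi}$ for $1<|\xi|\le\infty$, and let $\nu_\xi$ be the point mass at $\xi$ for $\xi\in\mathbb T$. For a real polynomial $f$ of degree $k$, put $f^\sharp(z)=z^kf(1/z)$. Logarithms are natural. The positive constants $c,C$ may change from line to line and never depend on $r$ or on the library.

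*2) Error polynomials.* On the sequence $\mu^t$, the error of (1) at time $r+j$ is, up to sign,
$$P_j(\mu)=\mu^{r+j}-\sum_{k<r}(H_fH_p^\dagger)_{jk}\,\mu^k,\qquad 0\le j<h.$$
Hence $E(K)=\max_j\max_K|P_j|$. The rows of $H_fH_p^\dagger$ are the minimum-norm predictors that are exact on the library. Therefore $P_j$ has the least norm among the multiples of $q$ of the form $z^{r+j}+(\text{degree}<r)$. In particular, it is orthogonal to
$$V=\{qf:\deg f<m\},\qquad m=r-n.$$
We write
$$P=P_0,\qquad M=\|P\|\ge1,\qquad p=P/M.$$
Then $P=q\Phi_m$, where $\Phi_m$ is the monic orthogonal polynomial of degree $m$ for the measure $|q|^2\sigma$ [9]. By Cauchy–Schwarz, $|p|^2\le r+1$ on $\overline{\mathbb D}$.

*3) Reduction to stable libraries.* Call a library *stable* if its modes lie in $\mathbb D$. Replacing each mode with $|\lambda|>1$ by $1/\bar\lambda$ divides $|q|$ on $\mathbb T$ by a constant that is at least one. On $\mathbb T$, this leaves $|p|$ unchanged and does not increase $|P|$. Since $P$ depends continuously on $q$, modes on $\mathbb T$ can then be moved inside at an arbitrarily small cost. It is thus enough to prove our lower bounds for stable libraries.

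*4) Longer horizons.* The first step controls the later ones.

**Fact 1.** *For a stable library, $|P_j|\le C(\log 2M)^j|P|$ on $\mathbb T$ for all $j<h$, where $C$ depends only on $h$.*

The proof is in Appendix A.

## III. Factorization of the error and the Nyquist barrier

Define
$$F(z)=\int\frac{\zeta+z}{\zeta-z}\,|p(\zeta)|^2\,d\sigma(\zeta),\qquad z\in\mathbb D.\tag{2}$$
This is a real polynomial with $F(0)=1$ and $\operatorname{Re}F=|p|^2$ on $\mathbb T$. In $\mathbb D$ it satisfies $\operatorname{Re}F>0$ and $|F|\le2r+1$.

**Lemma 1 (Factorization).** *For a stable library there are real rational functions $a=q_a/q^\sharp$ and $b=q_b/q^\sharp$, with $\deg q_a<n$ and $\deg q_b\le n$, such that on $\mathbb T$*
$$p=z^rb-a,\qquad F+1=2bp^\sharp,\qquad F-1=-2\bar ap,\qquad |b|^2-|a|^2=1.\tag{3}$$
*Neither $b$ nor $p^\sharp$ vanishes on $\overline{\mathbb D}$.*

*Proof.* In the Hardy space $H^2$, the orthogonal complement of $qH^2$ is $\mathcal K=\{f/q^\sharp:\deg f<n\}$. It is invariant under the backward shift. A polynomial of degree less than $r$ is orthogonal to $\mathcal K$ exactly when it lies in $V$. So the truncations of elements of $\mathcal K$ to degree less than $r$ form the orthogonal complement of $V$ among such polynomials.

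The polynomial $z^r-P$ belongs to this complement. Hence it equals $\alpha-z^r\alpha_1$ for some $\alpha,\alpha_1\in\mathcal K$, which may be taken real. Set $a=\alpha/M$ and $b=(1+\alpha_1)/M$. This gives the first identity.

On $\mathbb T$ we now have $|p|^2=bp^\sharp-a\bar p$. The first term contains only nonnegative frequencies. The second contains only negative ones, because $a\perp z^kp$ for all $k\ge0$. Comparing with $|p|^2=\frac12(F+1)+\frac12(\bar F-1)$ gives the next two identities. Subtracting them yields $1=z^rb\bar p+\bar ap=|b|^2-|a|^2$. Finally, $bp^\sharp=(F+1)/2$ has no zeros on $\overline{\mathbb D}$. ∎

**Theorem 1 (Nyquist barrier).** *Let $K\subsetneq\mathbb T$ be a union of $k$ disjoint closed arcs, not necessarily symmetric. If a library satisfies $\max_K|P|<M$, then*
$$n>r\sigma(K)-\frac{k-1}{2}.$$
*In particular, for a single arc, $n\le r\sigma(K)$ implies $\max_K|P|\ge M\ge1$.*

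*Proof.* We may assume that the library is stable. By (3), the inequality $|p|<1$ is equivalent on $\mathbb T$ to $\operatorname{Re}(z^rb\bar a)>|a|^2$. Thus $a\ne0$ on $K$, and the argument of $z^rb/a$ stays in $(-\pi/2,\pi/2)$ there. The total increase of $\arg(q_a/q_b)$ along $K$ therefore exceeds $2\pi r\sigma(K)-k\pi$.

Regard each of $q_a$ and $q_b$ as having $n$ zeros, by adding zeros at infinity. Let $Z$ be the multiset of all $2n$ zeros. None lies on $K$. The argument of $z-\xi$ increases along $K$ by $\pi(\sigma(K)\pm\nu_\xi(K))$, with the plus sign for $|\xi|\le1$ and the minus sign otherwise. For $\xi=\infty$ this correctly gives zero. The terms $\sigma(K)$ cancel in the quotient, so
$$2r\sigma(K)-k<\sum_{\xi\in Z}\pm\,\nu_\xi(K)\le\sum_{\xi\in Z}\nu_\xi(K).\tag{4}$$
At least one zero of $q_a$ is at infinity, and it enters with the minus sign. The middle sum is therefore at most $2n-1$. ∎

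**A two-sided condition on the window.** For a band of relative length $\kappa$, the requirement $r\ge n$ of [1] must be completed to $n\le r<n/\kappa$. A rich library obtained by interconnecting systems of orders $n_1$ and $n_2$ has order at most $n_1+n_2$. Its emergent modes therefore do not help once $r\ge(n_1+n_2)/\kappa$.

**Scope of the barrier.** The theorem concerns the decoder (1), which has the smallest noise gain among the linear decoders that are exact on the library. One can avoid the barrier by discarding old samples, at the cost of that optimality. We make no claim about weighted, regularized or sparse decoders.

## IV. Library design for stable targets

### A. Placing the modes

Let $\mathcal D$ multiply the $k$th Fourier coefficient by $|k|$. For smooth periodic $u$,
$$\mathcal Du(\omega)=\frac1{4\pi}\int_0^\pi\frac{2u(\omega)-u(\omega+t)-u(\omega-t)}{\sin^2(t/2)}\,dt.\tag{5}$$
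Let $u$ be smooth, real and even, with mean $\bar u$ and with $|\mathcal Du|\le r/4$. We write $u(z)$ for $u(\arg z)$. The density $\phi=r-2\mathcal Du$ lies in $[r/2,3r/2]$ and has total mass $r$.

Partition $\mathbb T$, symmetrically under conjugation, into $r$ arcs of $\phi\sigma$-mass one, called *cells*. Let $t_j$ be the mean angle of the $j$th cell under $\phi\sigma$, and set
$$z_j=e^{-1/r}e^{it_j}.$$
Select a symmetric, nonempty, proper subfamily of the cells, and use the corresponding $z_j$ as modes. This library is stable and is an aggregate of first- and second-order prototypes.

Let $\Gamma$ be the boundary of the set of points $z$ such that $e^{-2/r}\le|z|\le1$ and $z/|z|$ lies in an unselected cell.

**Lemma 2 (Error of the designed library).** *We have $M\le Ce^{-\bar u}\|e^u\|$. On the selected cells,*
$$|P|\le Ce^{u}\max_\Gamma\big(|P|e^{-u}\big).\tag{6}$$

*Proof.* Put $W=\prod_{j=1}^r(z-z_j)$ and $U(z)=\int\log|z-e^{-1/r}e^{it}|\,\phi(t)\,d\sigma(t)$. The Fourier series of the logarithm gives $U=u-\bar u-1$ on $|z|=e^{-1/r}$. The radial derivative of $U$ is $O(r)$, since it is expressed through the Poisson integral of $\phi$. Thus $U=u-\bar u+O(1)$ on $\Gamma\cup\mathbb T$.

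Fix $z\in\Gamma\cup\mathbb T$. A cell at distance $s\ge C/r$ from $z$ contributes $O((rs)^{-2})$ to $\log|W(z)|-U(z)$, because the linear Taylor term about $t_j$ integrates to zero. Each of the $O(1)$ other cells contributes $O(1)$, because $|z-z_j|\ge c/r$. Summing gives $|W|\asymp e^{u-\bar u}$ on $\Gamma\cup\mathbb T$.

Since $W$ is a monic multiple of $q$ of degree $r$, we have $M\le\|W\|$. The poles of $P/W$ are among the unselected $z_j$, and $P/W$ is finite at infinity. The maximum principle outside the set bounded by $\Gamma$ gives (6). ∎

### B. The number of templates per sample

**Theorem 2 (Critical density).** *Let $K\subset\overline{\mathbb D}$ be a target spectrum that does not contain all of $\mathbb T$. For every fixed $\varepsilon\in(0,1)$ and every fixed horizon,*
$$\lim_{r\to\infty}\frac{n_\star(K,r,\varepsilon)}{r}=\sigma(K\cap\mathbb T).$$

If $K\supseteq\mathbb T$, then no library has error below one, since $\max_{\mathbb T}|P|\ge M\ge1$.

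*Proof.* Write $\kappa=\sigma(K\cap\mathbb T)$.

*Lower bound.* We may assume that the library is stable and that $|p|^2\le\delta:=(1+\varepsilon^2)/2$ on $K\cap\mathbb T$. The Bernstein–Szegő theorem [10, Thm. 1.7.8] says that $M^2|\Phi_m|^{-2}\sigma$ and $|q|^2\sigma$ have the same moments up to order $m$. Hence every $f\in V$ satisfies
$$\int_{K\cap\mathbb T}|f|^2d\sigma\le\delta\int\frac{|f|^2}{|p|^2}\,d\sigma=\delta\|f\|^2.$$
The space $V$ has codimension $n$ among the polynomials of degree less than $r$. So the $r\times r$ Toeplitz matrix with symbol $\mathbf 1_{K\cap\mathbb T}$ has at most $n$ eigenvalues above $\delta$.

By Szegő's theorem [13, Ch. 5], the empirical distribution of its eigenvalues converges to the distribution of the symbol under $\sigma$. Thus $n\ge(\kappa-o(1))r$.

*Upper bound.* Fix a small $\gamma>0$. Choose a nonempty symmetric finite union $O\supset K\cap\mathbb T$ of open arcs with $\sigma(O)\le\kappa+\gamma$. Choose a smooth even $\chi:\mathbb T\to[0,1]$ that vanishes on $K\cap\mathbb T$ and equals one outside $O$. Extend $\chi$ harmonically to $\mathbb D$, and note that $\chi(0)>0$.

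Apply Lemma 2 with $u=\beta r\chi$, selecting the cells that meet $O$. For small $\beta>0$ and large $r$, there are at most $(\kappa+2\gamma)r$ of them. We have $u=\beta r$ on the unselected cells, $M\le Ce^{\beta r-\bar u}$, and $|P|\le\sqrt{r+1}\,M$. Hence $|P|\le C\sqrt r\,e^{u-\bar u}$ on all of $\mathbb T$. Fact 1 and subharmonicity give
$$|P_j(z)|\le r^C\exp\big(\beta r(\chi(z)-\chi(0))\big),\qquad z\in\overline{\mathbb D}.$$

This tends to zero uniformly where $\chi\le\chi(0)/2$. By compactness, the rest of $K$ lies in a disk $|z|\le\rho_1<1$ that does not depend on $\beta$.

Now use the construction with window $r-k$, where $k=\lfloor\gamma r\rfloor$, and multiply $q$ by $z^k$. For the window $r$, the new error polynomials are the old ones multiplied by $z^k$. If $\beta<\gamma\log(1/\rho_1)$, they tend to zero uniformly on $K$. The order is at most $(\kappa+3\gamma)r$. ∎

## V. Accurate libraries near the band edges

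From now on, $\kappa\in(0,1)$ and
$$K=K_\kappa=\{e^{i\omega}:|\omega|\le\pi\kappa\},\qquad G=\mathbb T\setminus K.$$
Let $\ell(z)$ be the distance from $z$ to the nearer of the edges $e^{\pm i\pi\kappa}$.

**Proposition 1 (Edge behavior and excess order).** *Fix $\delta_0\in(0,1)$ and let $r$ be large. Suppose that a stable library satisfies*
$$\max_K|p|^2\le\delta\le\delta_0,\qquad n\le\kappa r+N,\qquad N\ge\log r.$$
*Then*
$$|p(z)|^2\le N^C\big(\ell(z)+1/r\big)^{-1/2},\qquad z\in\overline{\mathbb D},\tag{7}$$
*and*
$$n-\kappa r\ge\frac{\log^2r}{4\pi^2}+\frac{\log r\,\log(1/\delta)}{\pi^2}-C\log N\,\log(r/\delta).\tag{8}$$
*The constants and the threshold on $r$ depend only on $\delta_0$ and $\kappa$, locally uniformly in $\kappa$.*

The idea is that, with few modes to spare, $F$ must be almost real near $G$. Its real part is at most $\delta<1$ on $K$, and yet $F(0)=1$. These conditions force $F$ to grow like $\ell^{-1/2}$ at the edges. That growth costs extra modes at every scale between $1/r$ and $1$.

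For any fixed $C_0$, the case $N^{C_0}>r$ follows from $|p|^2\le r+1$ and Theorem 1. In the rest of the section we assume the hypotheses of the proposition, together with $N^{C_0}\le r$ for a large constant $C_0$.

### A. A counting identity

The map
$$x(z)=e^{-i\pi\kappa}\,\frac{z-e^{i\pi\kappa}}{z-e^{-i\pi\kappa}}$$
sends $\mathbb D$ to the upper half-plane, $K$ to $[-\infty,0]$, and $G$ to $(0,\infty)$. We label points of $G$ by $x=t$ and points of $K$ by $x=-s$. On $\mathbb T$ we have $\ell\asymp\min(|x|,1/|x|)$ and $|dx/x|\asymp d\sigma/\ell$, and conjugation acts as $x\mapsto1/x$.

The complement of $K$ in the Riemann sphere has the following Green function and harmonic measure, with pole at $t>0$:
$$g(\xi,t)=\log\left|\frac{\sqrt{x(\xi)}+\sqrt t}{\sqrt{x(\xi)}-\sqrt t}\right|,\qquad dm_t(s)=\frac{\sqrt t\,ds}{\pi\sqrt s\,(s+t)}.$$
We have $\int_0^\infty g(\xi,t)\,dt/t=\pi^2\nu_\xi(G)$. Indeed, both sides are bounded and harmonic off $\mathbb T$, equal $\pi^2$ on $G$, and vanish in the interior of $K$.

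Apply the Poisson–Jensen formula to $ab=q_aq_b/(q^\sharp)^2$, using $g(1/\bar\lambda,t)=g(\lambda,t)$. It gives
$$D(t):=\sum_{\xi\in Z}g(\xi,t)=\int_K\log|ab|\,dm_t-\log|ab|(t)+2\sum_jg(\lambda_j,t).\tag{9}$$
The function $D$ is nonnegative. It satisfies $D(t)=D(1/t)$, because $Z$ is invariant under conjugation. By (4),
$$\int_0^\infty D(t)\,\frac{dt}t=\pi^2\sum_{\xi\in Z}\nu_\xi(G)\le\pi^2\big(2(n-\kappa r)+1\big).\tag{10}$$

By Lemma 1, $v=\log|b|$ is nonnegative and harmonic on $\overline{\mathbb D}$. Let $G'\subset G$ be the arc $1/r\le t\le r$.

**Lemma 3 (A priori bounds).** *For every arc $I$,*
$$\int_{I\cap G}v\,d\sigma\le CN\big(\sigma(I)+N/r\big).\tag{11}$$
*Moreover,*
$$\int_K\frac{v\,d\sigma}{\ell+1/r}+\sum_j\nu_{\lambda_j}(G')\le CN^2.\tag{12}$$

*Proof.* Let $I\subset G$ be a closed arc with $\sigma(I)=2N/r$. Theorem 1, applied to $K\cup I$, shows that $|p(\zeta)|\ge1$ at some $\zeta\in I$.

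Put $\theta=e^{-N/r}$. The zeros of $p$ lie in $\mathbb D$, and $|1-\theta w|^2\ge\theta|1-w|^2$ for $|w|\le1$. Hence $|p^\sharp(\theta\zeta)|\ge e^{-N/2}$, and (3) gives $v(\theta\zeta)\le\log(r+1)+N/2\le2N$. The Poisson kernel at $\theta\zeta$ is at least $cr/N$ on $I$. Thus $\int_Iv\,d\sigma\le CN^2/r$, and (11) follows by covering.

On $K$ we have
$$\frac{|b|-|a|}{|b|+|a|}=(|b|-|a|)^2\le|p|^2\le\delta_0,$$
so $\log|ab|\ge2v-C$ there. On $G$ we have $\log|ab|\le2v$. Integrating (9) over $G'$ and using (10) gives
$$\int_{1/r}^r\Big(\int_Kv\,dm_t+\sum_jg(\lambda_j,t)\Big)\frac{dt}t\le CN+\int_{1/r}^rv(t)\,\frac{dt}t\le CN^2.$$
The last step uses (11) on the region $\ell\le N/r$ and on each larger dyadic scale.

The measure $\int_{1/r}^rm_t\,dt/t$ dominates $c\,d\sigma/(\ell+1/r)$ on $K$. For $s\le1$, this is seen by integrating over $t\in[s',2s']$ with $s'=\max(s,1/r)$; the case $s\ge1$ is symmetric. Also, $\int_{1/r}^rg(\xi,t)\,dt/t$ is nonnegative and harmonic in $\xi\in\mathbb D$, and it is at least $c$ on $G'$. It therefore dominates $c\,\nu_\xi(G')$. This proves (12). ∎

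### B. Reflection across the gap

Set
$$y=N^3/r,\qquad\rho=e^{-y},\qquad\eta=N^{10}/r,\qquad f(z)=F(\rho z).$$

**Lemma 4 (Approximate reality).** *We have $\int_G|\arg f|\,d\sigma\le\eta$. There is a set $B\subset G$ such that $\int_Bv\,d\sigma\le\eta$ and $|ab|\le|f|$ on $G\setminus B$.*

*Proof.* Define the rational function $S(z)=1+2a(z)a(1/z)$. On $\mathbb T$ it equals $|a|^2+|b|^2\ge1$. By (3),
$$S(z)-F(z)=2z^rb(z)a(1/z).$$
Let $\Theta=q/q^\sharp$ be the Blaschke product of the modes. Both $a(z)/b(z)$ and $\Theta(z)a(1/z)/b(z)$ are analytic on $\overline{\mathbb D}$ and bounded by one on $\mathbb T$. Hence, in $\mathbb D$,
$$|S|\le3|b|^2/|\Theta|,\qquad|S-F|\le2|z|^r|b|^2/|\Theta|.\tag{13}$$

Let $\Sigma$ consist of the two edges and the modes with $\nu_\lambda(G')\ge c_1$, where $c_1$ is a small absolute constant. By (12), $\Sigma$ has at most $CN^2$ points. Put $Y=N^6/r$ and $B=\{\zeta\in G:\operatorname{dist}(\zeta,\Sigma)<Y\}$. Then (11) gives $\int_Bv\,d\sigma\le CN^3Y\le\eta$.

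Fix $\zeta\in G\setminus B$ and let $L=\operatorname{dist}(\zeta,\Sigma)$. The arc $I=\{\zeta'\in\mathbb T:|\zeta'-\zeta|<L/2\}$ lies in $G'$. A mode within $L/4$ of $\zeta$ would have $\nu_\lambda(I)\ge c_1$ and would belong to $\Sigma$. So there is no such mode, and $S$ is analytic for $|z-\zeta|<L/4$.

Let $z\in\mathbb D$ with $|z-\zeta|<L/8$. Every mode satisfies
$$\log\left|\frac{1-\bar\lambda z}{z-\lambda}\right|\le\frac{(1-|z|^2)(1-|\lambda|^2)}{2|z-\lambda|^2}\le C\nu_\lambda(I).$$
Thus $\log(1/|\Theta(z)|)\le CN^2$ by (12).

Split $v=v_K+v_G$ into the Poisson integrals over $K$ and $G$. At $\zeta'\in K$, the Poisson kernel of $z$ is at most $2/|z-\zeta'|\le C/(\ell(\zeta')+1/r)$. Hence $v_K(z)\le CN^2$. By (11), $v_G\le CN$ where $1-|z|\ge N/r$. Also by (11), $v_G$ has mean at most $CN$ on any arc of angular length at least $N/r$ of any circle centered at zero.

Use the coordinate $z=\zeta e^{iw}$, with $|w|<L/16$. In it, $S(\bar w)=\overline{S(w)}$. The preceding bounds and (13) have two consequences.

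First, where $\operatorname{Im}w\ge y$,
$$|S-F|\le2\exp(-N^3+CN^2)\le1/r.$$
By reflection, $\operatorname{Re}S\ge-1/r$ where $|\operatorname{Im}w|\ge y$.

Second, $\log^+|S|$ has area mean at most $CN^2$ on $|w|<L/16$. By subharmonicity, $|S|\le e^{CN^2}$ for $|w|\le L/32$.

Take $w$ with $|w|<L/64$ and $|\operatorname{Im}w|<y$. Consider the rectangle centered at $\operatorname{Re}w$ with half-length $L/128$ and half-height $y$. Seen from $w$, its short sides have harmonic measure at most $Ce^{-cL/y}\le Ce^{-cN^3}$. It follows that $\operatorname{Re}S\ge-1$ on the whole disk $|w|<L/64$.

Carathéodory's inequality for $S+2$ on this disk, evaluated at $w=iy$, now gives
$$|f(\zeta)-S(\zeta)|\le C(y/L)\,S(\zeta).$$
Here we absorbed the error $1/r$ using $S(\zeta)\ge1$. Therefore $|ab|\le S/2\le|f|$ at $\zeta$, and $|\arg f(\zeta)|\le Cy/L$. On $B$ we use $|\arg f|\le\pi/2$. Altogether,
$$\int_G|\arg f|\,d\sigma\le C\sum_{\lambda\in\Sigma}\int\min\Big(1,\frac Y{|\zeta-\lambda|}\Big)d\sigma\le CN^2Y\log r\le\eta.\qquad∎$$

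### C. Growth at the edges

**Lemma 5 (Inverse square-root growth).** *The bound (7) holds, and*
$$|f|\le N^C(\ell+1/r)^{-1/2}\ \text{ on }G,\qquad|F^2-1|\ge\frac{N^{-C}}{\ell+1/r}\ \text{ on }K.\tag{14}$$

*Proof.* Since $\operatorname{Re}F>0$, the Schwarz–Pick lemma makes $\log|F|$ Lipschitz in the hyperbolic metric of $\mathbb D$. We use this to compare nearby values.

*Step 1: comparison of scales.* Let $Q_s(t)=\partial_t\log|1-(1-s)e^{it}|^2$ be the conjugate Poisson kernel. It satisfies $|Q_s(t)|\le C/(|t|+s)$ for $|t|\le\pi$. Since $f(0)=1$,
$$\log|f((1-s)e^{i\omega})|=-\int Q_s(\omega-t)\,\arg f(e^{it})\,d\sigma(t).$$
Let $y\le s\le1$ and $\zeta=e^{i\omega}\in\overline G$. The integral over $G$ is $O(\log N)$. To see this, use $|\arg f|\le\pi/2$ within distance $\eta$ of $\zeta$, and Lemma 4 elsewhere.

The difference $Q_y(t)-Q_s(t)$ has the sign of $\sin t$, and at most one edge is close to $\zeta$. Using the primitive in the definition of $Q_s$, we obtain
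$$\frac\pi2\int_K|Q_y-Q_s|(\omega-t)\,d\sigma(t)\le\frac12\log\frac{\ell(\zeta)+s}{\ell(\zeta)+y}+C.$$
Consequently,
$$|f(\zeta)|\le N^C\left(\frac{\ell(\zeta)+s}{\ell(\zeta)+y}\right)^{1/2}|F((1-s)\zeta)|.\tag{15}$$
The choice $s=1$ gives the first bound in (14).

*Step 2: proof of (7).* For $\zeta\in\mathbb T$, let $\gamma_k$ be the Taylor coefficients of $p(\zeta z)/(1-\rho z)$. Then
$$p(\zeta)=\gamma_r+(1-\rho)\sum_{k<r}\gamma_k,\qquad\operatorname{Re}f(\zeta)=|\gamma_r|^2+(1-\rho^2)\sum_{k<r}|\gamma_k|^2.$$
Cauchy–Schwarz gives $|p(\zeta)|^2\le(1+ry)\operatorname{Re}f(\zeta)$. This proves (7) on $G$, and on $K$ it holds by assumption.

The bound extends to $\mathbb D$ because $|p|^2$ is subharmonic and $(\ell+1/r)^{-1/2}$ is comparable to the harmonic function $\sum_\pm\operatorname{Re}(1+1/r-ze^{\mp i\pi\kappa})^{-1/2}$.

*Step 3: the growth must occur.* Consider
$$\psi(z)=\frac{1+z}{\sqrt{1-2z\cos\pi\kappa+z^2}},\qquad\psi(0)=1.$$
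This function belongs to $H^1$. It is positive on $K$, imaginary on $G$, and satisfies $|\psi|\le C\ell^{-1/2}$. Taking real parts in $\int(f-\delta)\psi\,d\sigma=1-\delta$ gives
$$1-\delta_0\le\int_K(\operatorname{Re}f-\delta)\,\psi\,d\sigma+\int_G|\psi f|\,|\arg f|\,d\sigma.\tag{16}$$
On $K$, the Poisson formula and (7) give
$$\operatorname{Re}f-\delta\le N^Cy\int_0^\infty\frac{dt}{\sqrt t\,(t+\ell)^2}\le N^Cy\,\ell^{-3/2}.$$
Together with Lemma 4 and the first bound in (14), this shows that the region $\ell>s_0$ contributes at most $N^C/(rs_0)$ to (16). Choose $s_0=N^{C'}/r$, with $C'$ so large that this is at most $(1-\delta_0)/2$.

The remaining region contributes at most $C\sqrt{s_0}\max_{\ell\le s_0}|f|$. So $|f|\ge cs_0^{-1/2}$ at a point of $\mathbb T$ within $s_0$ of an edge. Schwarz–Pick and conjugation symmetry give $|f(e^{i\pi\kappa})|\ge N^{-C}\sqrt r$. By (15), the points $z_s=(1-s)e^{i\pi\kappa}$ then satisfy
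$$|F(z_s)|\ge N^{-C}s^{-1/2},\qquad y\le s\le1.\tag{17}$$

*Step 4: transfer to the band.* For $y\le s\le c$, let $\zeta_s\in K$ be at distance $s$ from $e^{i\pi\kappa}$. Split (2) as $F=F_K+F_G$. On $K$, the function $|p|^2$ is at most one and has derivative at most $r(r+1)$ in modulus. Hence $F_K=O(\log r)$ at both $z_s$ and $\zeta_s$.

Since $|p|$ is even,
$$F_G(z)=\int_G\frac{(1-z^2)\,|p(\zeta)|^2}{(\zeta-z)(\bar\zeta-z)}\,d\sigma(\zeta).$$
At $z=\zeta_s=e^{i\omega}$, the kernel equals $-i\sin\omega/(\cos\omega-\operatorname{Re}\zeta)$, which has constant argument on $G$. Moreover, $|1-\zeta_s^2|\ge c$, and $|\zeta-\zeta_s|\le3|\zeta-z_s|$ for all $\zeta\in\mathbb T$. Thus $|F_G(\zeta_s)|\ge c|F_G(z_s)|$. With (17) and $N\ge\log r$, this yields
$$1+|F(\zeta_s)|\ge N^{-C}s^{-1/2}.$$

Everywhere on $K$ we have $0\le\operatorname{Re}F\le\delta_0$, and hence $|F^2-1|\ge c(1+|F|)^2$. This proves the second bound in (14) for $y\le\ell\le c$. On the rest of $K$ it follows from $|F^2-1|\ge c$. ∎

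*Proof of Proposition 1.* Only (8) remains. By (3), $|F^2-1|=4|ab||p|^2$ on $\mathbb T$. At the point $x=-s$ of $K$, (14) therefore gives
$$\log|ab|\ge\log(1/\delta)-\log(s+1/r)-C\log N.$$
We have $\int\log(s+1/r)\,dm_t(s)=2\log(\sqrt t+r^{-1/2})$. Hence, for $\eta\le t\le1$,
$$\int_K\log|ab|\,dm_t\ge\log(1/\delta)+\log(1/t)-C\log N.$$

For such $t$ outside $B$, Lemma 4 and (14) give $\log|ab|(t)\le\frac12\log(1/t)+C\log N$. The integral of $\log|ab|\,dt/t$ over $B\cap[\eta,1]$ is at most $C\eta^{-1}\int_Bv\,d\sigma\le C$. Dropping the last sum in (9), we obtain
$$\int_\eta^1D(t)\,\frac{dt}t\ge\frac14\log^2\frac1\eta+\log\frac1\eta\,\log\frac1\delta-C\log N\,\log r.$$
The interval $[1,1/\eta]$ contributes the same amount. Since $\log(1/\eta)=\log r-10\log N$, comparison with (10) gives (8). ∎

## VI. Optimal libraries for a frequency band

**Theorem 3 (Second-order law).** *Fix $\kappa,\varepsilon_0\in(0,1)$ and the horizon $h$, and put $\Lambda=\log(r/\varepsilon)$. As $r\to\infty$, uniformly for $e^{-\sqrt r}\le\varepsilon\le\varepsilon_0$,*
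$$n_\star(K_\kappa,r,\varepsilon)=\kappa r+\frac{\log^2r}{4\pi^2}+\frac{2\log r\,\log(1/\varepsilon)}{\pi^2(1-\kappa)}+O(\Lambda\log\Lambda).\tag{18}$$
*The upper bound is attained by an explicit library with distinct modes on the circle $|z|=e^{-1/r}$.*

The remainder is negligible compared with the sum of the two middle terms whenever $\log(1/\varepsilon)=r^{o(1)}$.

*Proof. Lower bound.* After multiplying $\varepsilon$ and $\varepsilon_0$ by a fixed factor slightly above one, we may assume that the library is stable and that $\max_K|P|\le\varepsilon$. This changes (18) only within its remainder. We may also assume $n\le\kappa r+\Lambda^3$, since otherwise there is nothing to prove.

Since $P$ is monic, Jensen's formula and the concavity of the logarithm give
$$0\le\int\log|P|^2d\sigma\le\kappa\log\varepsilon^2+(1-\kappa)\log\frac{M^2}{1-\kappa}.$$
Together with $M\ge1$, this shows that on $K$
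$$|p|^2\le\delta:=\min\Big(\varepsilon_0^2,\ \frac{\varepsilon^{2/(1-\kappa)}}{1-\kappa}\Big).$$
Now apply (8) with $N=\Lambda^3$.

*Upper bound, Step 1: the profile.* Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. With large constants $C_1,C_2$, set
$$J=\frac{\log(1/\varepsilon)+C_1\log\Lambda}{1-\kappa},\qquad w=\frac{C_2\Lambda}r,\qquad X(\omega)=\cos\pi\kappa-\cos\omega,$$
and
$$u=\chi_0(X/w)\,\big(J-\tfrac14\log X\big),\tag{19}$$
with $u=0$ where $X\le w$. For large $r$ we have $C_1\log\Lambda\le\Lambda$, so the constants $C$ below do not depend on $C_1$.

We have $|u|\le C\Lambda$ and $|u''|\le C\Lambda/w^2$. Splitting (5) at $t=w$ gives $|\mathcal Du|\le C\Lambda/w$, which is at most $r/4$ for large $C_2$. Since $X\asymp\ell$ on $G$ and $wJ\le C$, we also have
$$\|e^u\|\le Ce^J,\qquad\bar u\ge(1-\kappa)J-C.\tag{20}$$

*Step 2: the number of modes.* The function $u$ vanishes on $K$. Integrating (5) over $K$ therefore gives
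$$\int_K\phi\,d\sigma=\kappa r+\frac2{\pi^2}\int_{\pi\kappa}^\pi u(\omega)\,\frac{\sin\pi\kappa}{X(\omega)}\,d\omega.$$
Here $\sin\pi\kappa/X=1/(\omega-\pi\kappa)+O(1)$. The region $0<X\le2w$ has mass $O(\Lambda)$. Hence the mass of the arc $\{X\le2w\}$ is at most
$$n:=\left\lceil\kappa r+\frac{2J\log r}{\pi^2}+\frac{\log^2r}{4\pi^2}+C\Lambda\right\rceil.\tag{21}$$
This number has the form (18), and $n<r$ for large $r$.

Put the cell boundaries where $\int_0^\omega\phi\,d\sigma\in n/2+\mathbb Z$, and select the $n$ central cells. They cover $\{X\le2w\}$, so $e^{-u}=e^{-J}X^{1/4}$ on $\Gamma$. Lemma 2 and (20) yield
$$\max_K|P|\le Ce^{-(1-\kappa)J}\max_\Gamma\big(|p|\,(\ell+1/r)^{1/4}\big).\tag{22}$$

*Step 3: a continuity argument.* The last maximum is controlled by (7), but (7) presupposes that the library is already accurate. To remove this circularity, repeat the construction for $\tau\in[0,1]$ with
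$$J_\tau=J+\frac{\tau\log r}{1-\kappa},\qquad\kappa_\tau=\kappa-\frac{\tau\log^2r}{(1-\kappa)r},$$
keeping $w$ and $n$ fixed. Since $2/\pi^2<1$, the quantity $\kappa_\tau r+2J_\tau\log r/\pi^2$ decreases in $\tau$. The constant in (21) can thus be chosen so that the $n$ central cells cover the required arc for every $\tau$. Then (22) holds along the whole family, and $n\le\kappa_\tau r+\Lambda^3$.

The modes depend continuously on $\tau$. So does the maximum $e(\tau)$ of the corresponding $|P|$ on $K_{\kappa_\tau}$. At $\tau=1$, (22) and $|p|^2\le r+1$ give $e(1)\le C/\sqrt r\le1/4$.

Whenever $e(\tau)\le1/2$, Proposition 1 applies with $\delta=\delta_0=1/4$ and $N=\Lambda^3$. Then (7) and (22) give
$$e(\tau)\le\Lambda^Ce^{-(1-\kappa)J}=\varepsilon\Lambda^{C-C_1}\le1/4,$$
provided $C_1$ is large. The continuous function $e$ therefore takes no value in $(1/4,1/2]$. It follows that $e(0)\le1/4$, and hence $e(0)\le\varepsilon\Lambda^{C-C_1}$.

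Finally, $\log2M\le C\Lambda$ by Lemma 2. Fact 1 gives $E(K_\kappa)\le\varepsilon$ once $C_1$ is large enough in terms of $h$. ∎

**Corollary 1 (Longest usable window).** *Fix $\kappa,\varepsilon\in(0,1)$ and the horizon. As $n\to\infty$, the largest $r$ with $n_\star(K_\kappa,r,\varepsilon)\le n$ is*
$$\frac1\kappa\Big(n-\frac{\log^2n}{4\pi^2}\Big)+O(\log n\,\log\log n).$$

*Proof.* Theorem 1 gives $r<n/\kappa$. Invert (18) in the range $n\le r<n/\kappa$, where $\log r=\log n+O(1)$. ∎

**A cost that does not depend on the accuracy.** The term $\log^2r/(4\pi^2)$ is needed already to bring the error from $1$ down to $0.99$. The Toeplitz argument of Theorem 2, combined with the eigenvalue counts of [4], [6], detects an excess of only $O(\log r)$. The difference is asymptotic: at $r=1000$ the new term is about $1.2$, so at moderate window lengths Theorem 1 is the constraint that matters.

**Where the templates go.** The modes produced by (19) lose a factor $e$ in amplitude over one window. In the interior of the band their spacing is close to the Nyquist spacing $2\pi/r$. They become denser toward the edges and extend beyond them by an angle of order $\Lambda/r$.

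**Example 1 (A nonlinear oscillator).** Consider
$$x_1^+=x_2,\qquad x_2^+=2x_3x_2-x_1,\qquad x_3^+=x_3,\qquad y=x_1.$$
Restrict it to the invariant set of states $(R\cos\varphi,\,R\cos(\varphi+\omega),\,\cos\omega)$ with $0\le R\le1$ and $|\omega|\le\pi\kappa$. Its outputs are $R\cos(\omega t+\varphi)$, so its worst-case prediction error is exactly $E(K_\kappa)$. Its observation space is infinite-dimensional, which places it outside [1, Sec. VIII]. Although the system has three states, the number of linear templates it requires grows with the window according to (18).

## VII. Conclusions

For the least-squares machine with a rich scalar library, a longer past must be paid for with more templates. To first order, the cost per sample is the fraction of the unit circle occupied by the target spectrum. For a low-pass band we also determined the next term, with its constant, and gave a placement of modes that attains it.

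We have not determined the second term for several bands, or the behavior when $\log(1/\varepsilon)$ grows like a power of $r$. Vector outputs, horizons that grow with the window, and regularized decoders also remain open.

## Appendix A. Proof of Fact 1

Let $P^{(i)}=q\Phi_{m+i}$ be the one-step error polynomial for the window $r+i$. Since $P_j$ is a monic multiple of $q$ that is orthogonal to $V$,
$$P_j=\sum_{i=0}^jc_iP^{(i)},\qquad c_j=1.$$
The Szegő recursion $\Phi_{k+1}=z\Phi_k-\alpha_k\Phi_k^\sharp$, with $|\alpha_k|<1$ [10, Sec. 1.5], gives $|P^{(i)}|\le2^i|P|$ on $\mathbb T$. Minimality gives $\|P^{(i)}\|\le\|z^iP\|=M$.

The polynomial $(P^{(i)})^\sharp$ equals one at the origin and has no zeros in $\mathbb D$, by Lemma 1. It is bounded by $2M$ on $|z|\le1/2$. The Borel–Carathéodory inequality, applied to its logarithm, bounds it by a constant on $|z|\le c/\log2M$. Its $k$th Taylor coefficient is therefore $O((\log2M)^k)$.

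The coefficients of $z^r,\dots,z^{r+j-1}$ in $P_j$ vanish. These conditions form a unit triangular system for the $c_i$. Back-substitution gives $c_i=O((\log2M)^{j-i})$, and the claim follows. ∎
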